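\documentclass[final]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite,url}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\bE}{\mathbb{E}}

\begin{document}

\title{A Sum-of-Squares Approach to the Optimality of Finite Horizon Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a mobile sensor that has a fixed number of measurements with which to locate the change point of a step function, and that pays for both its remaining uncertainty and its travel. Kearns, Jedynak, and Lipor showed that the expected cost has a single critical point, given in closed form, and that this point is the global minimizer. We derive both statements from one identity: the cost of any policy is a constant plus a positively weighted sum of its squared deviations from the closed-form policy. The proof needs no polynomial expansion of the cost, no general formula for its gradient, and no dynamic programming lemma. The same identity shows that the policy is optimal among all adaptive search rules.
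\end{abstract}

\begin{IEEEkeywords}
Adaptive sampling, completion of squares, level set estimation, mobile sensors.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

Mobile sensors are often used to find where a quantity such as smoke concentration exceeds a safe limit, a task called \emph{level set estimation}. Along a line that crosses the boundary once, the task is to locate the jump of a step function. Bisection does this with few measurements, but its long moves are costly when the sensor must travel to each sample.

Kearns, Jedynak, and Lipor \cite{kearns2023finite} address this tradeoff with \emph{finite horizon search} (FHS), which minimizes a weighted sum of uncertainty and distance after $N$ measurements. Their main result, stated as \cite[Thms.~1 and~2]{kearns2023finite}, identifies the critical point of this cost and shows that it is the global optimum. Their proof computes the expected interval length by induction, expands the cost as a polynomial of degree $2N$, and differentiates it. A second argument proves a dynamic programming lemma and checks its two hypotheses by regrouping the polynomial. This is the only earlier proof of the full result that we know.

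In this paper, we replace both arguments with one short computation. We complete a square in one variable and sum over the steps of the search. The resulting identity \eqref{eq:sos} gives the exact excess cost of every policy, and both theorems can be read from it. The proof uses no outside result and covers every horizon and the full range of the distance penalty. It also verifies that the closed-form fractions are well defined and admissible, which is left implicit in \cite{kearns2023finite}. The separate convergence result for noisy measurements \cite[Thm.~3]{kearns2023finite} is not considered here.

\section{Problem Formulation \& Related Work}
\label{sec:problem}

We use the noiseless model of \cite{kearns2023finite}. The change point $\theta$ is uniform on $[0,1]$. The sensor starts at $X_0=0$ and visits locations $X_1,\dots,X_N$, observing $Y_k=1$ if $X_k<\theta$ and $Y_k=0$ otherwise.

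\begin{defn}
The \emph{feasible interval} after $k$ measurements is $I_k=[a_k,b_k]$, where
\begin{align*}
a_k&=\max\left(\{0\}\cup\{X_i: 1\le i\le k,\ Y_i=1\}\right),\\
b_k&=\min\left(\{1\}\cup\{X_i: 1\le i\le k,\ Y_i=0\}\right).
\end{align*}
Its length is $L_k=b_k-a_k$. In particular, $L_0=1$.
\end{defn}

Given the first $k$ observations, $\theta$ is uniform on $I_k$, so the posterior entropy $H_k$ satisfies $e^{H_k}=L_k$.

A \emph{policy} is a vector of fractions $z\in[0,1]^N$. At step $k$, the sensor stands at an endpoint of $I_{k-1}$, moves a distance $z_kL_{k-1}$ into this interval, and measures. It then stands at an endpoint of $I_k$. For a distance penalty $\lambda$, the cost is
\begin{equation}
\label{eq:cost}
J(z)=\bE\Big[L_N+\lambda\sum_{k=1}^N z_kL_{k-1}\Big].
\end{equation}
A \emph{critical point} is a policy at which all partial derivatives of $J$ vanish, with one-sided derivatives on the boundary of the cube.

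\subsection{Related Work}

Dichotomous search with both query and travel costs was studied by Hassin and Hotovely \cite{hassin1992asymptotic}. In active learning, quantile search \cite{lipor2017distance} moves a constant fraction into the feasible interval, and \cite{lipor2018quantile} lets the fraction vary over time. The one-step observation \eqref{eq:step} below underlies the error formula in \cite[Thm.~1]{lipor2017distance} and also appears in the appendix of \cite{kearns2023finite}.

Our technique is borrowed from control theory. Writing a cost as its optimal value plus a sum of squares is the classical completion-of-squares method for linear-quadratic problems \cite[Ch.~8]{astrom1970introduction}. Its counterparts for general Markov systems include the performance difference lemma of Kakade and Langford \cite{kakade2002approximately} and the direct comparison approach of Wang, Cao, and Qiu \cite{wang_completion}.

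The closest work is \cite{kearns2023finite}, whose conference version \cite{kearns2019optimal} obtained the critical point. The policy and the two theorems below are due to these authors. The quadratic that we complete also arises in their coordinatewise minimization, and they point out the dynamic programming interpretation of the policy. Our contribution is the identity \eqref{eq:sos}. It comes from applying the completed square directly to the random interval length, so the cost never has to be expanded.

\section{Finite Horizon Search}
\label{sec:fhs}

In this section, we first prove the two theorems of \cite{kearns2023finite}. We then observe that the same computation applies to a larger class of search rules.

\subsection{Closed-Form Solution}

The idea is to price the interval left after step $k$ at $\rho_k$ per unit length. With suitable prices, the expected travel cost of a step equals the expected drop in $\rho_kL_k$ plus a square, and the drops telescope. Throughout, we write
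\begin{equation*}
\xi(t)=t^2+(1-t)^2=1-2t+2t^2\ \ge\ \tfrac12 .
\end{equation*}

\begin{thm}[{\cite[Thm.~1]{kearns2023finite}}]
\label{thm:critical}
Let $N\ge1$ and $\lambda\in[0,2)$. Starting from $\rho_N=1$ and working backward, set
\begin{align}
z_k^*&=\frac12-\frac{\lambda}{4\rho_k},\label{eq:z}\\
\rho_k&=\prod_{i=k+1}^N\xi(z_i^*)
+\lambda\sum_{i=k+1}^N z_i^*\prod_{j=k+1}^{i-1}\xi(z_j^*),\label{eq:rho}
\end{align}
for $1\le k\le N$ and $0\le k<N$, respectively. Then $z^*$ is well defined, lies in $(0,1/2]^N$, and is the unique critical point of $J$.
\end{thm}

\begin{proof}
Equation \eqref{eq:rho} is the recursion
\begin{equation}
\label{eq:rec}
\rho_{k-1}=\lambda z_k^*+\rho_k\,\xi(z_k^*)
\end{equation}
written out. If $\rho_k>\lambda/2$, as holds for $k=N$, then $z_k^*\in(0,1/2]$ and $\rho_{k-1}>\frac{\lambda}{2}\big(2z_k^*+\xi(z_k^*)\big)\ge\lambda/2$. Hence every $\rho_k$ is positive and $z^*\in(0,1/2]^N$.

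The quadratic $\lambda t+\rho_k\xi(t)$ has leading coefficient $2\rho_k$. Its vertex is at $z_k^*$ by \eqref{eq:z}, and its value there is $\rho_{k-1}$ by \eqref{eq:rec}. Thus
\begin{equation}
\label{eq:square}
\lambda t+\rho_k\,\xi(t)-\rho_{k-1}=2\rho_k\,(t-z_k^*)^2 .
\end{equation}

Now run any policy $z$. Sample $k$ cuts $I_{k-1}$ into pieces of relative lengths $z_k$ and $1-z_k$. These are also the conditional probabilities that the pieces contain $\theta$, so
\begin{equation}
\label{eq:step}
\bE[L_k]=\bE[\xi(z_k)L_{k-1}].
\end{equation}
Put $t=z_k$ in \eqref{eq:square}, multiply by $L_{k-1}$, and take expectations. By \eqref{eq:step}, the left side becomes
\begin{equation*}
\bE\left[\lambda z_kL_{k-1}+\rho_kL_k-\rho_{k-1}L_{k-1}\right].
\end{equation*}
Summing over $k$ and using $\rho_N=L_0=1$ gives
\begin{equation}
\label{eq:sos}
\boxed{\,J(z)=\rho_0+2\sum_{k=1}^N\rho_k\,\bE\big[L_{k-1}(z_k-z_k^*)^2\big].}
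\end{equation}

The weight $\bE[L_{k-1}]$ depends only on $z_1,\dots,z_{k-1}$. It is at most one, and it is positive by \eqref{eq:step}. Hence $J(z)=\rho_0+O(\|z-z^*\|^2)$, and $z^*$ is critical. If $z\ne z^*$, let $k$ be the last index at which they differ. When $z_k$ alone varies, the earlier terms of \eqref{eq:sos} do not change and the later terms remain zero. Therefore $\partial J/\partial z_k=4\rho_k\bE[L_{k-1}](z_k-z_k^*)\ne0$, and $z$ is not critical.
\end{proof}

Since \eqref{eq:sos} holds on the whole cube, including its boundary, global optimality requires no further computation.

\begin{thm}[{\cite[Thm.~2]{kearns2023finite}}]
\label{thm:global}
The policy $z^*$ of Thm.~\ref{thm:critical} is the unique global minimizer of $J$ on $[0,1]^N$, and $J(z^*)=\rho_0$.
\end{thm}

\begin{proof}
Every square in \eqref{eq:sos} has a positive weight, and the squares all vanish exactly when $z=z^*$.
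\end{proof}

This completes the proof of the main result. As an example, take $N=2$ and $\lambda=1$. Then $z^*=(3/14,1/4)$, and \eqref{eq:sos} reads
\begin{equation*}
J(z)=\tfrac{89}{112}+\tfrac74\left(z_1-\tfrac3{14}\right)^2
+2\,\xi(z_1)\left(z_2-\tfrac14\right)^2 .
\end{equation*}
For bisection, this gives $\frac{89}{112}+\frac17+\frac1{16}=1$, which agrees with a final length of $1/4$ and a distance of $3/4$.

Setting $t=0$ in \eqref{eq:square} gives $\rho_{k-1}=\rho_k\big(1-2(z_k^*)^2\big)$. The optimal cost is therefore $\prod_{k=1}^N\big(1-2(z_k^*)^2\big)$. It also follows that $\rho_k$ and $z_k^*$ are nondecreasing in $k$, as observed in \cite{kearns2023finite}.

Finally, Thm.~\ref{thm:global} could not have been deduced from Thm.~\ref{thm:critical} by convexity of $J$. For $N=2$, we have $J(z)=\lambda z_1+\xi(z_1)\big(\lambda z_2+\xi(z_2)\big)$. Its Hessian at $(0,1)$ has determinant $16(1+\lambda)-4(2+\lambda)^2=-4\lambda^2$, so this function is not convex for any $\lambda>0$.

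\subsection{Searching with Arbitrary Adaptive Rules}

Thms.~\ref{thm:critical} and~\ref{thm:global} concern fractions fixed before the search begins. However, the derivations of \eqref{eq:step} and \eqref{eq:sos} apply unchanged when each $z_k\in[0,1]$ is a function of $Y_1,\dots,Y_{k-1}$. Choosing the fractions in response to the observations therefore cannot lower the cost. Neither can randomizing or, as remarked in \cite{kearns2023finite}, sampling outside the feasible interval.

\begin{cor}
\label{cor:adaptive}
Let $\lambda\in[0,2)$ and $X_0=0$. Let each $X_k\in[0,1]$ be a measurable function of $Y_1,\dots,Y_{k-1}$ and a random seed independent of $\theta$. Then
\begin{equation*}
\bE\Big[L_N+\lambda\sum_{k=1}^N|X_k-X_{k-1}|\Big]\ \ge\ J(z^*).
\end{equation*}
\end{cor}

The reduction to \eqref{eq:sos} is given in the Appendix. It plays no part in the proofs of the two theorems.

\section{Conclusions \& Future Work}

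We have shown that the FHS cost is its optimal value plus a weighted sum of squares. This identity yields the closed-form critical point, its uniqueness, and its global optimality, even among adaptive rules.

The argument depends on the posterior remaining uniform on an interval, so that one price per step suffices. Noisy measurements destroy this property. A natural next question is whether a function of the posterior and the sensor position can replace $\rho_kL_k$ and give a useful lower bound on the cost in that setting.

\appendix[Proofs of Technical Results]

\begin{proof}[Proof of Corollary~\ref{cor:adaptive}]
By conditioning on the seed, we may assume that the rule is deterministic. It then has finitely many possible sample locations. We discard the null event that $\theta$ equals $0$, $1$, or one of these locations, so that $\theta$ is interior to every $I_k$.

Let $P_k$ be the nearest-point map onto $I_k$, and set $X_k'=P_k(X_k)$, so that $X_0'=0$. For $k\ge1$, if $X_k\in I_{k-1}$, then $X_k$ is an endpoint of $I_k$. Otherwise $I_k=I_{k-1}$. In both cases, $X_k'=P_{k-1}(X_k)$, this point is an endpoint of $I_k$, and measuring there would produce the same interval $I_k$.

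Consequently, $z_k=|X_k'-X_{k-1}'|/L_{k-1}$ lies in $[0,1]$, is a function of $Y_1,\dots,Y_{k-1}$, and satisfies \eqref{eq:step}. Projection onto an interval does not increase distances, so
\begin{equation*}
z_kL_{k-1}=|P_{k-1}(X_k)-P_{k-1}(X_{k-1})|\le|X_k-X_{k-1}|.
\end{equation*}
The cost of the rule is thus at least the cost \eqref{eq:cost} of these fractions, which is at least $\rho_0=J(z^*)$ by \eqref{eq:sos}.
\end{proof}

\end{document}
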